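# Benign but Intractable: The Complexity of Escaping Pseudo Strict Saddles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Jin and Zheng showed that matrix sensing, matrix completion and robust PCA have no spurious local minima and only strict saddles. Their robust PCA objective is a pointwise minimum of smooth functions, and they introduced the *pseudo strict saddle* property to describe it. We ask whether this property is enough for local search, and show that it is not. There are pseudo strict saddle functions on $\mathbb R^d$, with no spurious local minima and with all parameters polynomially bounded, on which every local algorithm needs $2^{\Omega(\sqrt d)}$ queries. This holds even for randomized algorithms with exact derivatives of all orders. For smooth strict saddle functions with constant parameters and no bound on the third derivative, we show that the complexity is $2^{\Theta(d)}$, as for grid search. Finally, local search does succeed in polynomial time when nearby points share a direction of negative curvature, and robust PCA has this additional property.

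## 1 Introduction

A standard way to explain the success of non-convex optimization has two steps. One first proves that all local minima are global and all saddle points are strict. One then invokes a general theorem saying that local search minimizes any such function in polynomial time [7, 9, 15]. These general theorems assume that the gradient and the Hessian are Lipschitz.

Ge, Jin and Zheng [8] carried out the first step for three low rank problems. In robust PCA they minimize out the sparse component, which leaves a nonsmooth objective of the form

$$f(x)=\min_{s\in\mathcal S} g_s(x). \tag{1}$$

They prove that at a nearly stationary point far from the solution, the piece $g_s$ attaining the minimum has negative curvature. They call this the pseudo strict saddle property. Their algorithm freezes $s$, escapes from the saddle of $g_s$, and only then updates $s$.

Freezing is not local search on $f$. Gradient descent on $f$, for example, recomputes $s$ at every step. Freezing may look like a mere convenience of the proof, since updating $s$ only lowers the objective and taking a minimum only adds negative curvature. This suggests a question: **Is the pseudo strict saddle property enough for local search on $f$ itself?** The answer is no.

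**Theorem 1 (informal).** *There are functions of the form (1) whose pieces have $O(1)$-Lipschitz gradients and Hessians, whose local minima are all global, and which are pseudo strict saddle with polynomial parameters, such that every local algorithm needs $2^{\Omega(\sqrt d)}$ queries to reach constant accuracy. Freezing minimizes the same functions in polynomial time.*

Precise statements are in Section 3. Exponential lower bounds usually hide the solution behind a plateau or a spurious minimum, and here both are forbidden. Our construction has two parts.

The first is a smooth function that has constant negative curvature everywhere outside a neighborhood of its minimizers. The curvature acts at many length scales. Following it at one scale uncovers a hint for the next larger scale, and using that hint resets the smaller scales, as in a binary counter.

The second part extends each short descent direction to a long straight one, so that it can belong to a piece with bounded third derivatives. We steer all these lines into a random set of exponentially small density, where no local algorithm sees them.

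The hard functions change their direction of improvement very quickly from point to point. We prove that excluding this behavior restores tractability, and we apply this to the objective of [8].

**Corollary 2 (informal).** *Under the assumptions of [8], the robust PCA objective can be minimized from any starting point in polynomial time using only its values.*

### 1.1 Related Works

Cubic regularization [15], noisy gradient descent [7] and perturbed gradient descent [9] escape strict saddles in time polynomial in the Hessian Lipschitz constant. Du et al. [6] showed that plain gradient descent can take exponential time. That is the closest lower bound we know, but it concerns one algorithm, and perturbation solves its examples. Our bounds hold for all local algorithms.

Other hardness results do not promise a benign landscape. They concern stationary points of smooth functions [1], second-order stationary points at high accuracy [12], and nearly stationary points of Lipschitz functions [13].

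For nonsmooth functions, saddle avoidance is known under weak convexity together with further smooth structure [4, 5]. The concave kinks of (1) violate weak convexity. The avoidance theorem of [11] for differences of convex functions requires both parts to be twice differentiable.

We borrow several ideas. Local oracles go back to [14], and functions that reveal one secret per query are the "zero-chains" of [1]. Counters are a classical source of long descent paths [2]. Lemma 12 is a high-dimensional, finite-scale analogue of a Nikodym set [16]. We also use the regularization of Lasry and Lions [3]. Escaping saddles through Gaussian smoothing follows [10], where the objective is assumed to be uniformly close to a smooth function.

**Organization.** Section 2 gives the definitions and Section 3 the results. Section 4 builds the smooth hard function, and Section 5 converts it to the form (1). Section 6 proves the positive results. The remaining proofs are in the appendix.

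## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathcal X^\star$ for the set of local minima. The letters $c,C$ and the symbols $O,\Omega$ refer to positive absolute constants, which we do not optimize. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz, and $\rho$-Hessian Lipschitz if its Hessian is $\rho$-Lipschitz.

Let $\omega$ be the convolution of $|s|$ with a smooth even probability density that is positive exactly on $(-\frac14,\frac14)$. Then

$$\omega(s)\ge|s|,\qquad \omega(s)=|s|\ \text{ for } |s|\ge\tfrac14,\qquad \min\omega=\omega(0)<\tfrac14,\qquad |\omega'(s)|\ge c\min\{|s|,1\}.$$

### 2.2 Optimality Conditions

**Definition 1** ([7]). A twice differentiable $f$ is $(\epsilon,\gamma,\zeta)$-*strict saddle* if every $x$ satisfies $\|\nabla f(x)\|\ge\epsilon$, or $\lambda_{\min}(\nabla^2f(x))\le-\gamma$, or $\operatorname{dist}(x,\mathcal X^\star)\le\zeta$.

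In (1), a piece $g_s$ is *active* at $x$ if $g_s(x)=f(x)$.

**Definition 2.** The function (1) is $(\epsilon,\gamma,\zeta)$-*pseudo strict saddle* if every $x$ and every piece active at $x$ satisfy $\|\nabla g_s(x)\|\ge\epsilon$, or $\lambda_{\min}(\nabla^2g_s(x))\le-\gamma$, or $\operatorname{dist}(x,\mathcal X^\star)\le\zeta$.

Wherever $f$ is differentiable, its gradient equals that of each active piece. Definition 5 of [8] asks for only one upper bound with negative curvature, so our lower bound also applies to that definition.

**Definition 3.** A *local algorithm* queries points adaptively and then outputs a point. It may use randomness and unlimited computation. A query at $x$ returns the germ of $f$ at $x$, so functions that agree near $x$ give the same answer.

This class contains gradient descent, its noisy and accelerated variants, and all higher-order methods applied to $f$.

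## 3 Benign Problems and Our Results

### 3.1 Pseudo Strict Saddle Functions

**Theorem 3.** *For every large $k$ there are $d=O(k^2)$ and a random function $f=\min_{s\in\mathcal S}g_s:\mathbb R^d\to[0,C]$ that always has the following properties:*

1. *every $g_s$ is $C^\infty$, $C$-smooth and $C$-Hessian Lipschitz;*
2. *all local minima of $f$ are global;*
3. *$f$ is $(\epsilon,c/k,Ck\epsilon)$-pseudo strict saddle for every $\epsilon>0$.*

*With probability at least $1-2^{-k}$, any local algorithm making at most $2^{k/2-1}$ queries outputs a point where $f\ge\min f+\frac14$.*

Each piece in our construction is itself strict saddle with these parameters, and its minimizers also minimize $f$. Running the method of [9] on one frozen piece therefore solves the problem in polynomial time.

### 3.2 Smooth Strict Saddle Functions

Call $F:\mathbb R^d\to[0,2]$ *benign* if it is $C^\infty$ and $C$-smooth, all its local minima are global, and it is $(\epsilon,c,C\epsilon)$-strict saddle for every $\epsilon>0$. Up to scaling, this is the landscape that [8] establishes for matrix sensing.

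**Theorem 4.** *For every large $k$ there is a random benign function in dimension $512k^2$ that is $2^{O(k)}$-Hessian Lipschitz and has the following property. With probability at least $1-2^{-k}$, any local algorithm making at most $2^{k/2-1}$ queries outputs a point where $F\ge\min F+\frac12$.*

Thus $\rho^{\Omega(1)}$ queries are necessary, even in dimension $O(\log^2\rho)$ and with every other parameter constant. When $\rho$ is unrestricted, we determine the order of the exponent.

**Theorem 5.** *The randomized query complexity of minimizing benign functions on $\mathbb R^d$ to accuracy $\frac14$ is $2^{\Theta(d)}$.*

### 3.3 Robust PCA

**Definition 4.** A function $f$ is $(\epsilon,\gamma,\zeta)$-strict saddle *with direction radius $R$* at $x$ if one of the following holds:

1. $\|\nabla f(x)\|\ge\epsilon$;
2. for some unit vector $v$, the function $f$ is $\gamma$-strongly concave on every segment parallel to $v$ in the ball $B(x,R)$;
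3. $\operatorname{dist}(x,\mathcal X^\star)\le\zeta$.

**Theorem 6.** *Let $f\ge0$ be continuous, let $M=f(x_0)+1$, and let $\gamma\le\ell$. Suppose that $\min\{f,M\}-\frac\ell2\|\cdot\|^2$ is concave, and that Definition 4 holds wherever $f$ is differentiable and smaller than $M$. Then an algorithm that starts at $x_0$ and uses only values of $f$ finds a point within $2\zeta$ of $\mathcal X^\star$ with probability $1-\delta$. It runs in time $\operatorname{poly}(d,\ell,M,1/\epsilon,1/\gamma,1/\zeta,1/R,1/\delta)$.*

No lower bound on the curvature and no continuity of the gradient are assumed. Theorem 4 shows that a polynomial dependence on $1/R$ is necessary.

In robust PCA we observe $M_o=M^\star+S^\star\in\mathbb R^{d_1\times d_2}$. The matrix $M^\star$ has rank $r$, is $\mu$-incoherent, and has extreme nonzero singular values $\sigma_1^\star,\sigma_r^\star$ with ratio $\kappa$. Let $\mathcal S_\alpha$ be the set of matrices that have at most an $\alpha$ fraction of nonzeros in each row and column, and entries bounded by $2\mu r\sigma_1^\star/\sqrt{d_1d_2}$. We assume $S^\star\in\mathcal S_\alpha$. The objective of [8] is

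$$f=\min_{S\in\mathcal S_{\alpha'}}g_S,\qquad g_S(U,V)=\tfrac12\|UV^\top+S-M_o\|_F^2+\tfrac18\|U^\top U-V^\top V\|_F^2. \tag{2}$$

**Corollary 7.** *Suppose $\alpha'\ge C\alpha$ and $\alpha'\mu r\kappa^5\le1/C$. From any starting point, and with high probability, polynomially many evaluations of (2) suffice to come within any inverse polynomial distance of a factorization of $M^\star$.*

## 4 Framework for Smooth Problems

**One secret.** For a scale $\tau>0$ and a *secret* $s\in[0,2\pi)^n$, define

$$m(x)=\frac1n\sum_{i=1}^n\cos y_i,\qquad y_i=\frac{\sqrt n}{\tau}x_i-s_i. \tag{3}$$

The first three derivatives of $m$ have norms at most $\tau^{-1}$, $\tau^{-2}$ and $\sqrt n\,\tau^{-3}$. For fixed $x$ and uniformly random $s$, Hoeffding's inequality gives

$$\Pr[m(x)\ge\tfrac18]\le e^{-n/128}. \tag{4}$$

**Lemma 8.** *Let $\phi=-\tau^2H\circ m$, and suppose that $H'>0$ and $H''\ge6H'$ at $m(x)$.*

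1. *If $m(x)\le\frac12$, or if some $\cos y_i\le-\frac12$, then $\lambda_{\min}(\nabla^2\phi(x))\le-H'/2$.*
2. *If all $\cos y_i>-\frac12$, then $\|\nabla\phi(x)\|\ge\frac13H'\operatorname{dist}(x,\{m=1\})$.*

*Proof.* Differentiating gives

$$\nabla\phi=\frac{\tau H'}{\sqrt n}\sin y,\qquad \nabla^2\phi=H'\operatorname{diag}(\cos y)-\frac{H''}n(\sin y)(\sin y)^\top.$$

If $\cos y_i\le-\frac12$, the $i$-th diagonal entry is at most $-H'/2$. Suppose instead that all $\cos y_i>-\frac12$. Then $\sin^2y_i\ge(1-\cos y_i)/2$, so $m\le\frac12$ implies $\|\sin y\|^2\ge n/4$. The curvature along $\sin y$ is then at most $H'-H''/4\le-H'/2$. The second claim follows from $|\sin t|\ge|t|/3$ for $|t|\le2\pi/3$. ∎

**A tree of secrets.** Let $\mathcal I$ be the set of binary strings of length less than $k$ that do not contain $11$. They are the internal nodes of a binary tree in which $w$ has children $w0$ and $w1$. For $w\in\mathcal I$, let $\hat w$ be the rightmost leaf at or below $w0$. It is one of $w0$, $w01$, $w011$, so

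$$|\hat w|\le|w|+3. \tag{5}$$

Every leaf except $11$ equals $\hat w$ for exactly one $w$.

Let $n=512k$ and $x=(x^0,\dots,x^{k-1})$, with blocks $x^j\in\mathbb R^n$. Let $b$ be the reciprocal of a large constant integer, and put $\beta=b^2$. For each $w\in\mathcal I$, let $m_w$ be the function (3) of block $|w|$, with scale $b^{|w|}$ and an independent uniform secret.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put

$$Q(m)=e^{8(m-1)},\qquad P(m)=\int_{-1}^m\chi(2t)Q'(t)\,dt.$$

On $[-1,1]$ we have $0\le P\le Q\le1$ and $P''\ge8P'\ge0$. Moreover $P=0$ for $m\le\frac18$, $P'=Q'$ for $m\ge\frac14$, and $P(1)\ge1-e^{-6}$.

Define weights on the tree by

$$\pi_\emptyset=1,\qquad\pi_{w0}=\pi_w(1-\chi(m_w)),\qquad\pi_{w1}=\pi_w\chi(m_w).$$

We call the factors $\chi(m_w)$ and $1-\chi(m_w)$ *gates*. The hard function is

$$F=(1+\beta)P(1)-\sum_{w\in\mathcal I}\beta^{|w|}\Big[\pi_wP(m_w)+\beta^3\pi_{\hat w}Q(m_w)\Big]. \tag{6}$$

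The term $P(m_w)$ is a pit, visible only to someone who nearly knows the secret of $w$. The term $Q(m_w)$ is a hint that reveals this secret, and it is switched on only at the leaf $\hat w$. By (5), a hint is never much larger than the pit that switches it on. This is why we forbid the pattern $11$.

Attach each term in (6) to the vertex $u$ whose weight it carries. By (5), that term lies between $0$ and $\beta^{|u|}\pi_u$. The weights at each depth sum to at most $1$.

**Lemma 9 (Main).** *There is an absolute constant $\gamma_0>0$ such that every $x$ satisfies*

$$\lambda_{\min}(\nabla^2F(x))\le-\gamma_0\qquad\text{or}\qquad\|\nabla F(x)\|\ge c\operatorname{dist}(x,\{m_\emptyset=m_1=1\}).$$

*The local minima of $F$ are exactly the points with $m_\emptyset=m_1=1$, and $0=\min F\le F\le2$. On the open set $\mathcal X=\{m_\emptyset<\frac18\}$, the first alternative holds and $F\ge\frac12$.*

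*Proof.* Fix $x$ and walk down from the root. At $w$, go to $w0$ if $m_w\le\frac14$, go to $w1$ if $m_w\ge\frac12$, and otherwise stop.

Take an internal node $w$ on this walk and vary only block $j=|w|$. The gates above $w$ stay fixed at $0$ or $1$. Hence the only surviving terms that involve block $j$ belong to $w$ and its descendants, and they involve it only through $m_w$. As a function of this block, $F=\mathrm{const}-\beta^jH(m_w)$, where

$$H=P+(1-\chi)(c_0+c_1Q)+c_2\chi,\qquad c_0,c_1,c_2\in[0,2\beta].$$

We apply Lemma 8 with $\tau=b^j$ in three cases.

*Case 1: the walk stops at an internal node $w$.* Here $\frac14<m_w<\frac12$, so $P'\ge8e^{-6}$ and $P''=8P'$. The first two derivatives of $H-P$ are $O(\beta)$. For small $\beta$ we get $H'\ge P'/2$ and $H''\ge6H'$, and the first alternative holds.

*Case 2: the walk ends at a leaf $\hat w$.* Use the node $w$. Then $m_w\le\frac14$ and $c_1=\beta^3$. On this range $H=P+c_0+\beta^3Q$, so $H'\ge8e^{-16}\beta^3$ and $H''\ge8H'$. The first alternative holds again.

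*Case 3: the walk ends at $11$.* For both $w=\emptyset$ and $w=1$ we have $m_w\ge\frac12$, so $H'=Q'\ge8e^{-4}$ and $H''=8H'$. If a cosine in $m_\emptyset$ or $m_1$ is at most $-\frac12$, the first alternative holds. Otherwise the second holds.

Every local minimum therefore has $m_\emptyset=m_1=1$, and $F=0$ on that set. Since $F$ is periodic, it attains its minimum, which must be $0$. Clearly $F\le1+\beta$. On $\mathcal X$, Case 3 is impossible and $P(m_\emptyset)=0$, so $F\ge P(1)-2\beta\ge\frac12$. ∎

The next lemma is proved in Appendix A.

**Lemma 10.** *There is an absolute constant $L$ with $\|\nabla F\|\le L$ and $\|\nabla^2F\|\le L$. The Hessian of $F$ is $\rho_0$-Lipschitz for some $\rho_0=2^{O(k)}$.*

**One secret per query.** List the internal nodes as $w_1,\dots,w_N$, placing each node after its left subtree and before its right subtree. The root is $w_{T+1}$, where $T$ is the number of internal nodes beginning with $0$. Concatenations of $00$ and $01$ show that $T\ge2^{k/2-1}$.

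Let $F_j$ be obtained from (6) by replacing $\chi(m_{w_i})$ and $P(m_{w_i})$ with $0$ for all $i\ge j$.

**Lemma 11.** *Run a local algorithm for $T$ queries, answering the $j$-th query $x_j$ with the germ of $F_j$. Let $x_{T+1}$ be its output. With probability at least $1-4^ke^{-4k}$, for every $j\le T+1$ we have $x_j\in\mathcal X$ and $F=F_j$ near $x_j$.*

*Proof.* For $i>j$, the secret of $w_i$ can enter $F_j$ only through the hint at $\hat w_i$. This leaf lies between $w_{i-1}$ and $w_i$ in left-to-right order, so it belongs to the right subtree of $w_{i-1}$. Its weight contains the factor $\chi(m_{w_{i-1}})$, which was replaced with $0$. Hence $F_j$ depends only on the secrets of $w_1,\dots,w_j$.

It follows that $x_j$ is independent of the secret of $w_i$ for all $i\ge j$. Apply (4) to the at most $4^k$ such pairs. With the stated probability, $m_{w_i}(x_j)<\frac18$ for all of them. These strict inequalities persist near $x_j$, so $F=F_j$ there. Taking $i=T+1$ gives $x_j\in\mathcal X$. ∎

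*Proof of Theorem 4.* Lemmas 9 and 10 give the properties of $F$. On the event of Lemma 11, the simulated run coincides with the run on $F$. Its output lies in $\mathcal X$, where $F\ge\frac12$. ∎

## 5 Handling Pseudo Strict Saddles

The negative curvature of $F$ may last only for a distance $2^{-O(k)}$. A piece with bounded third derivatives keeps descending for much longer, so it would dip below $F$. We add new variables $z$ and arrange that all these dips occur in a tiny random set.

Fix the constants

$$a=\frac{\gamma_0}4,\qquad A=\frac{3L^2}{\gamma_0}+50L+81a+2L^2,\qquad h_1=2+\frac{L^2}{4a},$$

and the two lengths

$$t_0=\min\Big\{1,\frac{\gamma_0}{\rho_0}\Big\},\qquad t_1=\frac L{2a}+\sqrt{\frac{h_1+2}a}.$$

Note that $\log(t_1/t_0)=O(k)$.

**Lemma 12.** *There are $B=O(k)$ and a random nonempty open set $\mathcal Z\subset\mathbb R^{O(k^2)}$ with the following properties.*

1. *Each fixed $z$ lies in $\mathcal Z$ with probability at least $1-O(k)e^{-n/11}$.*
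2. *Every $z$ is within distance $O(1)$ of $\mathcal Z$.*
3. *For every $z$ there is a vector $e$ with $1+\|e\|^2\le B$ such that*
$$\operatorname{dist}(z+te,\mathcal Z)\ge|t|/9\qquad\text{whenever } t_0\le|t|\le t_1.$$

*Proof.* Let $\mathcal T=\{\pm0.9^jt_1:0\le j\le J\}$, where $J=O(k)$ satisfies $0.9^Jt_1\le t_0$. For each $\tau\in\mathcal T$ take a block $z^\tau\in\mathbb R^n$. Let $\Gamma_\tau$ be an independent, uniformly random translate of the lattice $(\tau/\sqrt n)\mathbb Z^n$. Define

$$\mathcal Z=\{z:\ \operatorname{dist}(z^\tau,\Gamma_\tau)>|\tau|/6\ \text{ for all }\tau\in\mathcal T\}.$$

For fixed $z$, the ratio $\operatorname{dist}(z^\tau,\Gamma_\tau)^2/\tau^2$ is an average of $n$ independent variables in $[0,\frac14]$ with mean $\frac1{12}$. By Hoeffding's inequality, it is at most $\frac1{36}$ with probability at most $e^{-n/11}$. This proves the first claim.

Moving each block by at most $|\tau|/2$, to the center of a lattice cell, gives a point of $\mathcal Z$. Since $\sum_\tau\tau^2=O(1)$, the second claim follows.

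For the third claim, choose $e^\tau$ so that $z^\tau+\tau e^\tau$ is a nearest point of $\Gamma_\tau$. Then $\|e^\tau\|\le\frac12$, and we may take $B=1+|\mathcal T|/4$. Given $t$, choose $\tau$ with $t/\tau\in[0.9,1]$. The point $z^\tau+te^\tau$ is within $|\tau|/20$ of $\Gamma_\tau$. Hence $z+te$ is at distance at least $(\frac16-\frac1{20})|\tau|\ge|t|/9$ from $\mathcal Z$. ∎

**The pieces.** We now work in the space of pairs $y=(x,z)$. A *double well* has parameters $s=(y_0,\nu,h)$, where $1\le\|\nu\|^2\le B$ and $\frac38\le h\le h_1$. It is defined by

$$g_s(y_0+t\nu+q)=\omega(h-at^2)+A\|q\|^2,\qquad t\in\mathbb R,\ q\perp\nu. \tag{7}$$

The following calculation is in Appendix B.

**Lemma 13.** *Every double well is $C^\infty$, $C$-smooth, $C$-Hessian Lipschitz, and $(\epsilon,c/k,Ck\epsilon)$-strict saddle for all $\epsilon>0$. All its local minima have value $\omega(0)$.*

Let $\mathcal S$ be the set of all parameters $s$ such that

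$$g_s(x,z)\ge F(x)\qquad\text{for all }x\text{ and all }z\in\mathcal Z.$$

**Lemma 14.** *For every $y=(x,z)\in\mathcal X\times\mathcal Z$, there is $s\in\mathcal S$ with $g_s(y)=F(x)$ and $\nabla g_s(y)=(\nabla F(x),0)$.*

*Proof.* Let $p=\nabla F(x)$. By Lemma 9 there is a unit vector $u$ with $u^\top\nabla^2F(x)u\le-\gamma_0$. Take $e$ from Lemma 12 and put $\nu=(u,e)$. Write a general point as

$$y'=(x',z')=y+t\nu+q,\qquad q=(q_1,q_2)\perp\nu.$$

We claim that if $z'\in\mathcal Z$ and $|t|\le t_1$, then

$$F(x')-F(x)-\langle p,x'-x\rangle\le-at^2+A\|q\|^2. \tag{8}$$

Suppose first that $|t|\le t_0$. Taylor's theorem gives $F(x+tu)\le F(x)+t\langle p,u\rangle-\gamma_0t^2/3$. By $L$-smoothness, the left side of (8) is at most

$$-\frac{\gamma_0}3t^2+L|t|\|q\|+\frac L2\|q\|^2\le-at^2+\Big(\frac{3L^2}{\gamma_0}+\frac L2\Big)\|q\|^2.$$

Suppose next that $t_0\le|t|\le t_1$. Since $z+te+q_2\in\mathcal Z$, Lemma 12 gives $|t|\le9\|q\|$. The left side of (8) is at most $\frac L2(|t|+\|q\|)^2\le50L\|q\|^2$, while $at^2\le81a\|q\|^2$. This proves (8).

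Now let $p_\perp$ be the projection of $(p,0)$ onto $\nu^\perp$, and set

$$\bar t=\frac{\langle p,u\rangle}{2a},\qquad\bar q=-\frac{p_\perp}{2A},\qquad h=F(x)+a\bar t^{\,2}-A\|\bar q\|^2.$$

Completing the squares turns (8) into

$$F(x')\le h-a(t-\bar t)^2+A\|q-\bar q\|^2. \tag{9}$$

We have $F(x)\ge\frac12$ and $A\|\bar q\|^2\le L^2/(4A)\le\frac18$. Thus $\frac38\le h-a\bar t^{\,2}\le h\le h_1$.

Take $s=(y+\bar t\nu+\bar q,\ \nu,\ h)$. Since $\omega$ dominates the identity, $g_s$ dominates the right side of (9). The two agree near $y$, because $h-a\bar t^{\,2}>\frac14$. This gives the required value and gradient at $y$, and it gives $g_s(y')\ge F(x')$ when $z'\in\mathcal Z$ and $|t|\le t_1$. For $|t|>t_1$ we have $g_s(y')\ge a(t-\bar t)^2-h\ge2\ge F(x')$. Hence $s\in\mathcal S$. ∎

*Proof of Theorem 3.* Let $f=\min_{s\in\mathcal S}g_s$. The minimum is attained, since $\mathcal S$ is closed and nonempty, $(\nu,h)$ ranges over a compact set, and $g_s(y)\to\infty$ as $\|y_0\|\to\infty$. By Lemma 14,

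$$f(x,z)=F(x)\qquad\text{on the open set }\mathcal X\times\mathcal Z. \tag{10}$$

Moving $x^0$ by at most $\pi$ makes $m_\emptyset=-1$. Together with Lemma 12, this puts every point within $O(1)$ of $\mathcal X\times\mathcal Z$. Lemmas 13 and 14 then give $f\le C$.

Every piece has minimum value $\omega(0)$. So $\min f=\omega(0)$, and the minimizers of each piece minimize $f$. A local minimum of $f$ is a local minimum of each active piece, and is therefore global. The pseudo strict saddle property now follows from Lemma 13.

Finally, run a local algorithm for $T$ queries, answering the $j$-th query with the germ of $(x,z)\mapsto F_j(x)$. Lemma 11 applies to the $x$-components, and the whole run is independent of $\mathcal Z$. Except with probability

$$4^ke^{-4k}+O(k2^k)e^{-n/11}\le2^{-k},$$

all queries and the output lie in $\mathcal X\times\mathcal Z$, and by (10) every answer is the germ of $f$. On this event the run is the true run on $f$. Its output has value at least $\frac12>\omega(0)+\frac14$. ∎

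## 6 Runtime

We now prove the positive results. Under the assumptions of Theorem 6, put $\bar f=\min\{f,M\}$. At any point of differentiability, a gradient step of size $1/\ell$ lowers $\bar f$ by at least $\|\nabla\bar f\|^2/(2\ell)$. Since $0\le\bar f\le M$, the function $\bar f$ is $G$-Lipschitz with $G=\sqrt{2\ell M}$.

By shrinking $R$, we may assume $R\le\min\{\zeta,1/(4G)\}$. For a standard Gaussian vector $\xi$, define

$$f_\sigma(x)=\mathbb E\,\bar f(x+\sigma\xi),\qquad\sigma=\frac1{16}\min\Big\{\frac\epsilon{\ell d},\ R\sqrt{\frac\gamma{\ell d}}\Big\}.$$

Smoothing can create new stationary points, because large gradients on the two sides of a kink can cancel. The next lemma shows that such points have negative curvature.

**Lemma 15.** *If $f_\sigma(x)\le f_\sigma(x_0)$, $\|\nabla f_\sigma(x)\|\le\epsilon/4$ and $\nabla^2f_\sigma(x)\succeq-\frac\gamma2I$, then $\operatorname{dist}(x,\mathcal X^\star)\le2\zeta$.*

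*Proof.* We have $|f_\sigma-\bar f|\le G\sigma\sqrt d\le\frac1{64}$. Hence $\bar f<M$ on $B(x,2R)$, and $\bar f=f$ there.

Let $Y=x+\sigma\xi$, and let $\phi(y)=\frac\ell2\|y-x\|^2-\bar f(y)$, which is convex. The Maurey–Pisier inequality [17] states that

$$\mathbb E\|\Phi(\xi)-\mathbb E\Phi(\xi)\|\le\tfrac\pi2\,\mathbb E\|D\Phi(\xi)\xi'\|$$

for smooth $\Phi$, where $\xi'$ is an independent copy of $\xi$. Apply it to the gradients of mollifications of $\phi$ and pass to the limit. The Frobenius norm of a positive semidefinite matrix is at most its trace, so

$$\mathbb E\|\nabla\phi(Y)-\mathbb E\nabla\phi(Y)\|\le\tfrac\pi2\sigma\operatorname{tr}\big(\ell I-\nabla^2f_\sigma(x)\big)\le3\sigma\ell d.$$

Since $\nabla\bar f(Y)=\ell\sigma\xi-\nabla\phi(Y)$, we get $\mathbb E\|\nabla\bar f(Y)\|\le\epsilon/4+4\sigma\ell d\le\epsilon/2$. Also $\Pr[\|Y-x\|\ge R/2]\le\gamma/(64\ell)$. By Markov's inequality, some point of differentiability $y\in B(x,R/2)$ has $\|\nabla f(y)\|<\epsilon$.

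Suppose the second case of Definition 4 holds at $y$. Then the distributional derivative $\partial_v^2\bar f$ is at most $-\gamma$ on $B(x,R/2)$ and at most $\ell$ everywhere. It follows that

$$v^\top\nabla^2f_\sigma(x)v\le-\gamma+(\ell+\gamma)\frac\gamma{64\ell}<-\frac\gamma2,$$

a contradiction. So $y$ is within $\zeta$ of $\mathcal X^\star$. ∎

*Proof of Theorem 6.* We have

$$\nabla f_\sigma(x)=\sigma^{-1}\mathbb E[\bar f(Y)\xi],\qquad\nabla^2f_\sigma(x)=\sigma^{-2}\mathbb E[\bar f(Y)(\xi\xi^\top-I)].$$

The analogous formula bounds third directional derivatives by $\rho=3M/\sigma^3$. Since $\bar f$ is bounded, polynomially many samples estimate $f_\sigma$ and its first two derivatives to any inverse polynomial accuracy.

At the current point $x$, compute an estimate $\hat g$ of the gradient with error at most $\epsilon/16$. Estimate the Hessian with error at most $\gamma/8$, and let $\hat v$ be a bottom unit eigenvector of the estimate. Consider the candidates

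$$x-\frac\epsilon{8\ell}\frac{\hat g}{\|\hat g\|}\quad(\text{if }\hat g\ne0),\qquad x\pm\frac\gamma{4\rho}\hat v.$$

If either derivative condition of Lemma 15 fails, Taylor's theorem shows that some candidate lowers $f_\sigma$ by at least

$$\eta=\min\Big\{\frac{\epsilon^2}{128\ell},\ \frac{\gamma^3}{192\rho^2}\Big\}.$$

Estimate $f_\sigma$ at $x$ and at the candidates to within $\eta/8$. Move to a candidate whose estimated decrease is at least $\eta/2$, and stop if there is none. Each move lowers $f_\sigma$ by at least $\eta/4$, so there are at most $4M/\eta$ moves. Lemma 15 applies to the last point. A union bound over all estimates completes the proof. ∎

*Proof of Corollary 7.* We use Theorem 5 of [8], in the form given by its proof. Let $\epsilon$ be a sufficiently small inverse polynomial. Suppose $g_S$ is active at $W=(U;V)$ and $\|\nabla g_S(W)\|_F\le\epsilon$. Then either $W$ is within $O(\epsilon\sqrt\kappa/\sigma_r^\star)$ of a global minimizer, or $\nabla^2g_S(W)$ has an eigenvalue at most $-c_0\sigma_r^\star$, for an absolute constant $c_0>0$. Moreover, all local minima satisfy $UV^\top=M^\star$.

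The identity $\|W^\top W\|_F^2=\|U^\top U-V^\top V\|_F^2+4\|UV^\top\|_F^2$ shows that $\{f\le M\}$ lies in a ball of polynomial radius $D$. On the ball of radius $D+1$, all pieces are $\ell$-smooth and $\rho$-Hessian Lipschitz, with $\ell$ and $\rho$ polynomial. Concavity is a local property preserved by minima, so $\min\{f,M\}-\frac\ell2\|\cdot\|_F^2$ is concave.

For any other $S'\in\mathcal S_{\alpha'}$, we have $g_S-g_{S'}=\langle UV^\top,S-S'\rangle+\mathrm{const}$. Bounding spectral norms by row and column sums shows that the two Hessians differ in norm by at most

$$\|S-S'\|\le4\alpha'\mu r\sigma_1^\star\le c_0\sigma_r^\star/4,$$

provided $C$ is large. Hence a bottom eigenvector of $\nabla^2g_S(W)$ has curvature at most $-c_0\sigma_r^\star/2$ for *every* piece, throughout the ball of radius $R=\min\{1,c_0\sigma_r^\star/(4\rho)\}$ around $W$. The minimum of the pieces inherits this strong concavity, and Theorem 6 applies. ∎

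## 7 Conclusions

The pseudo strict saddle property guarantees efficient optimization when an algorithm can follow a fixed piece. It gives no such guarantee when the algorithm sees only the minimum of the pieces. Robust PCA avoids this difficulty because its pieces share a direction of improvement.

Our hard instances are artificial, and the instance of Theorem 3 uses a continuum of pieces. We do not know whether its exponent $\sqrt d$ is optimal, or whether it can be made to have constant negative curvature in place of $c/k$. It would also be interesting to find a natural estimation problem in which freezing gives a superpolynomial advantage.

## A Proofs for Smooth Problems

### A.1 Proof of Lemma 10

Consider the terms of (6) attached to vertices of depth $t$. They depend only on blocks $0,\dots,t$. Each is a product of one gate for every depth below $t$, one factor $P(m_w)$ or $Q(m_w)$, and a coefficient at most $\beta^t$.

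Differentiate along unit vectors in blocks $j_1,\dots,j_q$, where $q\le3$. Each derivative falls either on the gate of its block or on the factor $P$ or $Q$. Bound that factor, or its derivative, by its supremum. Then sum the absolute values of the products of gates over the tree, from the bottom up. At each node the two gates sum to $1$. If they are differentiated $i$ times in block $j$, their absolute values sum to $O(b^{-ij})$, with an extra factor $\sqrt n$ when $i=3$. Summing over $t\ge\max_ij_i$ gives

$$\|\nabla_{j_1}\cdots\nabla_{j_q}F\|\le C_q\,b^{\,2\max_ij_i-\sum_ij_i},\qquad C_1,C_2=O(1),\quad C_3=O(\sqrt n).$$

Block $j$ of the gradient is therefore $O(b^j)$, and block $(i,j)$ of the Hessian is $O(b^{|i-j|})$. Summing geometric series bounds both norms by a constant. The third derivative has norm $O(k^3\sqrt n\,b^{-k})=2^{O(k)}$. ∎

### A.2 Proof of Theorem 5

**Upper bound.** Let $F$ be benign, and let $y$ minimize $F(y)+c\|y\|^2/4$. Then $\|y\|\le\sqrt{8/c}$, $\|\nabla F(y)\|=c\|y\|/2$ and $\nabla^2F(y)\succeq-\frac c2I$. The strict saddle property puts a global minimizer within $O(1)$ of the origin. By smoothness, it suffices to evaluate $F$ on a net of this ball with small constant mesh. Such a net has $2^{O(d)}$ points.

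**Lower bound.** We replace the tree by a chain with exponentially many scales that share two blocks. Let $n=\lfloor d/2\rfloor$ and $N=\lfloor e^{n/512}\rfloor$, and ignore a leftover coordinate. For $0\le j<N$, let $m_j$ be the function (3) of block $j\bmod2$, with scale $b^j$ and an independent uniform secret. Define

$$V_0=Q(m_0)-Q(\tfrac14),\qquad V_N=\beta^{N+1}Q(m_{N-1}),$$

$$V_j=\beta^j\big(Q(m_j)-Q(\tfrac14)+\beta Q(m_{j-1})\big)\qquad(0<j<N).$$

These functions have a common period. They satisfy $\|\nabla V_j\|\le\ell b^j$ and $\|\nabla^2V_j\|\le\ell$ for an absolute constant $\ell$. Put $m_{-1}=m_0$. By Lemma 8, there is an absolute constant $\gamma_1>0$ such that $\lambda_{\max}(\nabla^2V_j)\ge2\gamma_1$ wherever $m_{j-1}\le\frac12$.

*Step 1: a smooth maximum.* Set $W_N=V_N$. For $j=N-1,\dots,0$, define

$$D_j=V_j+c_j-W_{j+1},\qquad W_j=W_{j+1}+\tfrac12\big(D_j+\eta_j\,\omega(D_j/\eta_j)\big),$$

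where $c_j,\eta_j\in(0,\beta^{j+1})$ are chosen below. For small $\beta$, induction gives $0<W_j\le2\beta^j$. It follows that

$$W_j=W_{j+1}\ \text{ near points with }m_j\le\tfrac3{16},\qquad W_j=V_j+c_j\ \text{ near points with }m_j\ge\tfrac12. \tag{11}$$

Let $\theta=\frac12(1+\omega'(D_j/\eta_j))\in[0,1]$. Then $\nabla W_j=\theta\nabla V_j+(1-\theta)\nabla W_{j+1}$, and

$$\nabla^2W_j=\theta\nabla^2V_j+(1-\theta)\nabla^2W_{j+1}+\frac{\omega''(D_j/\eta_j)}{2\eta_j}\nabla D_j\nabla D_j^\top.$$

In particular, $\|\nabla W_j\|\le\ell b^j$ and $\nabla^2W_j\succeq-\ell I$.

By Sard's theorem and periodicity, we can choose a rational $c_j$ for which $0$ is a regular value of $D_j$. Then $\|\nabla D_j\|$ is bounded below where $|D_j|$ is small. Let $\delta=\gamma_1/(N(\ell+2\gamma_1))$. When $\theta\in[\delta,1-\delta]$, the factor $\omega''(D_j/\eta_j)$ is bounded below as well. So a small enough rational $\eta_j$ makes $\lambda_{\max}(\nabla^2W_j)\ge2\gamma_1$ at all such points. These choices, and hence $W_j$, depend only on the secrets with index at least $j-1$.

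We claim that

$$\lambda_{\max}(\nabla^2W_j)\ge(1+j/N)\gamma_1\qquad\text{wherever }m_{j-1}\le\tfrac12.$$

This holds for $j=N$, and we induct downward. The case $\theta\in[\delta,1-\delta]$ is done. If $\theta>1-\delta$, use the top eigenvector of $\nabla^2V_j$. If $\theta<\delta$, then $m_j<\frac12$ by (11), and we use the claim for $W_{j+1}$. In both cases the loss is at most $\delta(\ell+2\gamma_1)=\gamma_1/N$, which proves the claim.

Let $F_j=1-W_j$. Where $m_0\le\frac12$, the Hessian of $F_0$ has an eigenvalue at most $-\gamma_1$. Elsewhere $F_0=\mathrm{const}-Q(m_0)$ locally, and Lemma 8 applies. Thus $F_0$ is $(\epsilon,c,C\epsilon)$-strict saddle for all $\epsilon$. Its local minima form the set $\{m_0=1\}$, and their common value $Q(\frac14)-c_0$ lies in $(0,0.01)$.

*Step 2: bounding the Hessian from below.* Let $\Lambda=16\ell$, and define

$$\hat F_j(x)=\max_y\Big\{F_j(y)-\frac\Lambda2\|y-x\|^2\Big\}.$$

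The problem is strongly concave, so its maximizer $y$ is unique and depends smoothly on $x$. We have $\nabla\hat F_j(x)=\nabla F_j(y)=\Lambda(y-x)$. Each eigenvalue $\lambda$ of $\nabla^2F_j(y)$ becomes the eigenvalue $\lambda/(1-\lambda/\Lambda)\in(-\Lambda,2\ell]$ of $\nabla^2\hat F_j(x)$. Moreover $F_0\le\hat F_0\le1$, and $\hat F_0=F_0$ on $\{m_0=1\}$. These facts show that $\hat F_0$ is benign.

*Step 3: the queries.* Run an algorithm for $N-1$ queries, and call its output $x_N$. Answer the query $x_t$ with the germ of $\hat F_j$, where $j=N+1-t$. Then $x_t$ is independent of the secrets with index $i<j$. By (4), with probability at least $1-N^2e^{-n/128}\ge1-e^{-n/256}$, we have $m_i(x_t)<\frac18$ for all $t\le N$ and all such $i$.

The maximizer $y$ defining $\hat F_j(x_t)$ is within $b^j/16$ of $x_t$. Since $m_i$ is $b^{-i}$-Lipschitz, $m_i(y)<\frac3{16}$ for all $i<j$. By (11), $F_0=F_j$ near $y$. Strong concavity and continuity of the maximizer then give $\hat F_0=\hat F_j$ near $x_t$.

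The simulated run is therefore the true run on $\hat F_0$. Its output has value at least $F_0(x_N)=1-W_1(x_N)\ge1-2\beta$, which exceeds the minimum by more than $\frac14$. ∎

## B Proofs for Pseudo Strict Saddles

*Proof of Lemma 13.* Let $\psi(t)=\omega(h-at^2)$. Outside the bounded range $at^2\le h_1+\frac14$, this function equals $at^2-h$. Hence $\psi''$ and $\psi'''$ are bounded by absolute constants. Since $\|\nu\|\ge1$, the bounds on the derivatives of $g_s$ follow.

If $at^2\le\frac18$, then $h-at^2\ge\frac14$ and $\psi''(t)=-2a$. The curvature of $g_s$ along $\nu$ is then $-2a/\|\nu\|^2\le-c/k$.

Otherwise $|t|\ge(8a)^{-1/2}$. Let $\delta=\big||t|-\sqrt{h/a}\big|$. Then $|h-at^2|\ge a|t|\delta$ and $\delta\le(1+\sqrt{8h_1})|t|$, so

$$|\psi'(t)|=2a|t|\,|\omega'(h-at^2)|\ge c|t|\min\{1,a|t|\delta\}\ge c'\delta.$$

The minimizers of $g_s$ are the two points $y_0\pm\sqrt{h/a}\,\nu$, where its value is $\omega(0)$. The squared distance from $y_0+t\nu+q$ to the nearer one is $\delta^2\|\nu\|^2+\|q\|^2$, while

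$$\|\nabla g_s\|^2=\frac{\psi'(t)^2}{\|\nu\|^2}+4A^2\|q\|^2.$$

Since $\|\nu\|^2=O(k)$, the distance is at most $Ck\|\nabla g_s\|$. This proves the strict saddle property and shows that there are no other local minima. ∎
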